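\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Certain Fulfillment for Impression Contracts in
  Elastic First and Second Price Auctions -- Tight Dimension-Free Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study a bidder who must meet a collection of delivery quotas by
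  their deadlines \textit{with probability one}, when items arrive as
  Poisson processes and one item may count toward many quotas. The
  supply curves are known and may vary arbitrarily in time. Their price
  elasticity is assumed to be bounded below, so that more supply can
  always be bought at some price. Let $\eps\le1$ bound the Euclidean
  norm of the vector of quota fractions filled by one item. We show
  that certain fulfillment costs at most $1+O(\eps^{2/3})$ times the
  deterministic optimum in second price auctions, and at most
  $1+O(\eps^{1/2})$ times that optimum in first price auctions. Both
  rates are tight. The constants depend only on the elasticity bound,
  and not on the number of quotas, the number of item types, or the
  horizon. The main tool is a feedback controller that never falls more
  than a fixed distance behind a given plan, in any dimension. For
  second price auctions in which each item counts toward one contract,
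  we find the worst case exactly: a logarithmic supply inflation
  suffices. The method also gives a tight dimension-free loss of order
  $\eps^{2/3}$ in network revenue management with separable linear or
  exponential demand.
\end{abstract}

\section{Introduction}
Much of the advertising shown online is sold one impression at a time
through real-time bidding (RTB). Advertisers usually reach these
auctions through a Demand Side Platform (DSP). Under an impression
contract, the DSP promises a given number of suitably targeted items by
a deadline, and bears the cost of buying them.

Kinnear, Mazumdar and Marbach \cite{KMM} solve the \textit{fluid}
version of the DSP's problem, in which random arrivals are replaced by
their averages, for both first and second price auctions. But a
contract is not met by delivering the right amount on average. They
therefore propose inflating the requirements and re-solving
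periodically, and they support these measures by simulation. They set
aside dynamic stochastic models as generally intractable. This leaves
open how much inflation is needed, and how much more it costs to be
certain of delivery.

A useful answer should not depend on the size of the instance. A DSP
holds many contracts, targeting criteria generate a vast number of item
types, and prices differ widely across types and times of day.
Requirements can also overlap: one impression may count at once toward
a campaign's total, its quota for an age group, and its quota for a
region. We determine the worst-case order of the cost of certainty over
all such instances, for Poisson markets with known, elastic supply
curves.

\paragraph{Related Work}
The fluid contract problem is studied in \cite{TMM,KMM}, and stochastic
control models of bidding in \cite{FGL,GPT}. The gap between fluid and
stochastic problems has mostly been studied on the selling side. With
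capacities of size $C$, static prices lose a fraction of order
$C^{-1/2}$ on a fixed network \cite{GvR}. For online packing with at
most $d$ resources per request, the loss is $O(\sqrt{\log d/C})$
uniformly over networks \cite{KRTV}; that result is for random order
arrivals and needs no regularity. Under regularity assumptions,
adaptive policies have additive losses that are polylogarithmic in $C$
\cite{Jasin,WW,JMZ,CW}, but with constants that depend on the network
or on the distribution of requests. We are not aware of an earlier
bound below the square root order that holds uniformly over networks.
For the purchase of one item from i.i.d.\ offers, Livanos and Mehta
\cite{LM} obtain tight ratios that depend on the power law behavior of
the price distribution. Our recursion for non-overlapping contracts is
a buying-side analogue of that of McAfee and te Velde \cite{MtV} for
constant elasticity.

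An inverse square trade-off between a buffer and a convex cost goes
back to Berry and Gallager \cite{BG}, and was extended to several
queues by Neely \cite{Neely}. It produces cube root losses in the
pricing of a queue or of a reusable resource \cite{KR,BMZ}. The
exponent $2/3$ is thus familiar in one dimension. Here it is obtained
with an almost sure guarantee and no dependence on dimension.

Our method draws on online discrepancy theory, where a walk is kept
small by feedback \cite{ALS}, and in particular by preserving a chosen
distribution \cite{LSS,AT}. The closest work is that of Smirnov and
Vershynin \cite{SV}, from which we take the idea of preserving a
product density of small Fisher information on a cube. They use the
Metropolis rule to confine a \textit{symmetric} walk with steps of norm
$\eps$ to a cube of side $L$, discarding a fraction $O(\eps/L)$ of the
steps. Our process is not reversible, since its jumps only go up and
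must offset a deterministic drift. We also need a loss of second order,
$O(\eps^2/L^2)$. This calls for a different transition rule.

\paragraph{Contributions}
The contributions are fourfold. Firstly, we construct a controller that
follows any fluid plan with almost surely bounded lag, while perturbing
the planned rates by an amount independent of the dimension (Theorem
\ref{thm:tracking}). Secondly, for elastic supply we deduce the rates
stated in the abstract (Theorem \ref{thm:main}) and prove that they are
tight (Theorem \ref{thm:lower} and Proposition \ref{prop:first}). For
example, suppose that quotas are at least $C$ and that each item counts
once toward at most $d\le C^2$ of them. Then the second price premium
is $O((d/C^2)^{1/3})$, and this is tight for $2\le d\le2\sqrt C$.
Thirdly, for the non-overlapping contracts of \cite{KMM} in elastic
second price auctions, we find the exact worst case (Theorem
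\ref{thm:disjoint}). Finally, we carry the method over to capacity
constraints and revenue management (Theorem \ref{thm:nrm}).

\paragraph{Outline}
Section \ref{sec:problem} introduces the problem, the controller and
the main bounds, and compares the two auctions. Section
\ref{sec:methods} treats implementation, bounded supply and capacities.
Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{The Stochastic Bidding Problem}
\label{sec:problem}
There are $M$ item types and $N$ quotas. Quota $i$ requires $C_i>0$
units of credit by time $T_i\le T$. The ways of using an item form a
finite set of \textit{placements}. Placement $e$ takes an item of type
$j(e)$ and gives credit $v_{ie}\ge0$ to each quota $i$, where
$v_e\ne0$. We speak of \textit{non-overlapping contracts} when every
$v_e$ is a standard basis vector and every $C_i$ is an integer. This is
the setting of \cite{KMM}, with placements as the edges of their
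bipartite graph.

\begin{definition}[Granularity]
  Let $a_{ie}=v_{ie}/C_i$. The \textit{granularity} of an instance is
  $\eps=\max_e\|a_e\|_2$.
\end{definition}

For non-overlapping contracts, $\eps=1/\min_iC_i$. If $C_i\ge C$,
$v_{ie}\le1$, and each $v_e$ has at most $d$ non-zero entries, then
$\eps\le\sqrt d/C$.

\subsection{Elastic Supply Curves and Their Costs}
The supply curve $W_j(x,t)$ is the rate at which a bid $x\ge0$ wins
items of type $j$ at time $t$. It is continuous and non-decreasing in
$x$, and integrable in $t$ for each $x$. The pairs (arrival time,
highest competing bid) of the different types form independent Poisson
processes with mean measures $W_j(\mathsf{d}x,t)\dd t$. Suppressing $j$
and $t$, the expected rates of spending in the two auctions are
\[
  f^{1st}(x)=xW(x),\qquad f^{2nd}(x)=\int_0^xy\dd W(y).
\]

\begin{assumption}[Elastic Supply]
  \label{ass:elastic}
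  There is a $k>0$ such that $x\mapsto W_j(x,t)/x^k$ is non-decreasing
  on $(0,\infty)$ for every $j$ and $t$. We write $\alpha=1+1/k$.
\end{assumption}

For smooth positive curves this says that $xW'(x)/W(x)\ge k$. It holds
with $k=1$ for every convex curve with $W(0)=0$. It allows floor prices
and periods without supply, and it requires no continuity in time. It
does force a non-zero curve to be unbounded. This is unavoidable if
delivery is to be certain, since a Poisson process of finite mean may
have no points. Section \ref{sec:bounded} treats bounded supply.

A non-zero elastic curve has an inverse on $(0,\infty)$, and we put
$W^{-1}(0)=0$. As in \cite{KMM}, let $\Lambda=f\circ W^{-1}$ be the
cost of acquiring items at a given rate, so that
$\Lambda^{1st}(s)=sW^{-1}(s)$ and $\Lambda^{2nd}(s)=\int_0^sW^{-1}$.

\begin{lemma}[Scaling a Rate]
  \label{lem:scaling}
  Under Assumption \ref{ass:elastic}, if $s=W(x)>0$ and $\theta\ge0$,
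  then
  \begin{gather}
    \Lambda^{2nd}(\theta s)\le\Lambda^{2nd}(s)+\frac{xs}{\alpha}(\theta^\alpha-1),
    \qquad \frac{xs}{\alpha}\le\Lambda^{2nd}(s),\label{eq:scale2}\\
    \Lambda^{1st}(\theta s)\le\max(\theta,\theta^\alpha)\,\Lambda^{1st}(s).\label{eq:scale1}
  \end{gather}
\end{lemma}

In either auction, therefore, multiplying a rate by $\theta\ge1$
multiplies its cost by at most $\theta^\alpha$.

\subsection{Problem Definition}
Write $W_e,f_e,\Lambda_e$ for the functions of type $j(e)$. A
\textit{policy} consists of predictable, possibly randomized, bids
$x_e(t)\ge0$ and allocations $\gamma_e(t)\ge0$, with
$\sum_{e:j(e)=j}\gamma_e(t)\le1$ for each $j$. An arriving item of type
$j(e)$ is assigned to placement $e$ with probability $\gamma_e(t)$, and
then receives the bid $x_e(t)$. The number $X_e(t)$ of items won for
$e$ thus has intensity $\gamma_e(t)W_e(x_e(t),t)$. The problem is
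\begin{equation}
  \label{eq:S}
  \begin{aligned}
    \underset{x,\gamma}{\text{minimize}}\quad
    &\E\sum_e\int_0^T\gamma_e(t)f_e(x_e(t),t)\dd t\\
    \text{subject to}\quad
    &\sum_ev_{ie}X_e(T_i)\ge C_i\quad\text{almost surely, for every }i.
  \end{aligned}
  \tag{$S$}
\end{equation}
We denote its infimum by $V$. Lemma \ref{lem:scaling} gives
$W(x)\le W(1)+\alpha f(x)$, so a policy of finite cost has
$\E X_e(T)<\infty$.

A \textit{plan} is a policy whose bids and allocations are
deterministic functions of time. Its rates are
$r_e(t)=\gamma_e(t)W_e(x_e(t),t)$. The \textit{fluid value}
$\Phi=\Phi(C_1,\dots,C_N)$ is the infimum of the cost over plans that
meet the quotas in expectation. For non-overlapping contracts this is
the problem solved in \cite{KMM}. When the acquisition costs are
convex, as they always are in second price auctions, Jensen's
inequality for the jointly convex function $\gamma\Lambda(r/\gamma)$
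gives $\Phi\le V$. We call $V/\Phi-1$ the \textit{premium}.

\subsection{Tracking a Plan in Continuous Time}
Fix integrable rates $r_e(t)\ge0$, a lag $L>0$, and an integer $q\ge1$.
Let $m=4q-1$. On the cube $Q=(0,L)^N$ define a probability density $p$
and its directional scores by
\begin{equation}
  \label{eq:density}
  p(w)\propto\prod_{i=1}^N\sin^m\frac{\pi w_i}{L},\qquad
  Z_e(w)=\langle a_e,\nabla\log p(w)\rangle
  =\frac{m\pi}{L}\sum_ia_{ie}\cot\frac{\pi w_i}{L}.
\end{equation}
The density is log-concave, and we extend it by zero outside $Q$. Let
\[
  \varphi(z)=\frac{z}{1-\exp(-z)},\qquad\varphi(0)=1.
\]
This function is familiar from the Scharfetter--Gummel discretization
of drift-diffusion equations \cite{SG}. It is smooth, positive and
increasing, with $\varphi'(0)=1/2$ and $\varphi(z)-z=\varphi(-z)$. In
particular $z<\varphi(z)\le1+|z|$.

\begin{definition}[Tracking Controller]
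  \label{def:controller}
  The controller keeps a \textit{buffer} $w(t)\in Q$, with $w(0)$ drawn
  from $p$. Between wins, the buffer moves with velocity
  $-\sum_er_e(t)a_e$. Items are won for placement $e$ with intensity
  $\varphi(Z_e(w(t-)))\,r_e(t)$. Such a win moves the buffer from $w$
  to the point $w+ua_e\in Q$, where $u>0$ solves
  \begin{equation}
    \label{eq:jump}
    \int_0^u\varphi\bigl(Z_e(w+ya_e)\bigr)\,p(w+ya_e)\dd y=p(w+ua_e).
  \end{equation}
\end{definition}

A quota that is behind plan has a low buffer, and so raises the rate of
every placement that serves it. Equation \eqref{eq:jump} is chosen so
that the jumps exactly undo the effect of the drift on the density $p$.
The function $\varphi$ is chosen so that $u\le1$, which means that the
buffer is never credited with more than was delivered.

\begin{theorem}[Tracking with Bounded Lag]
  \label{thm:tracking}
  Let $a_e\in\R_+^N\setminus\{0\}$ be finitely many vectors with
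  $\|a_e\|_2\le\eps$. The tracking controller is well defined and,
  almost surely, for all $0\le t'\le t\le T$,
  \begin{equation}
    \label{eq:lag}
    \sum_ea_e\bigl(X_e(t)-X_e(t')\bigr)\ \ge\
    \sum_ea_e\int_{t'}^tr_e(s)\dd s-L\one
  \end{equation}
  in every coordinate. For every $t$, the buffer $w(t)$ has density
  $p$, and $Z_e(w(t))$ is a symmetric random variable with
  \begin{equation}
    \label{eq:moment}
    \bigl(\E\,Z_e(w(t))^{2q}\bigr)^{1/(2q)}\le9q\,\eps/L.
  \end{equation}
\end{theorem}

Neither bound involves $N$ or $T$. To track a plan in an elastic
market, the bidder keeps its allocations and replaces the bid $x_e$ by
$W_e^{-1}\bigl(\varphi(Z_e)W_e(x_e)\bigr)$.

\begin{proposition}[Cost of Tracking]
  \label{prop:cost}
  Under Assumption \ref{ass:elastic}, let $L\ge\eps$ and
  $q\ge\alpha/2$. Tracking a plan of finite cost multiplies its
  expected cost by at most $1+K\eps^2/L^2$ in a second price auction,
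  and by at most $1+K\eps/L$ in a first price auction. The constant $K$
  depends only on $k$ and $q$.
\end{proposition}

\begin{remark}[Smooth Delivery]
  Inequality \eqref{eq:lag} holds for all time windows at once. It
  therefore also covers contracts with non-zero starting times or
  intermediate milestones.
\end{remark}

\begin{remark}[Random Market Conditions]
  The controller uses only the current planned rates and supply curves.
  Suppose that these are adapted to an observed exogenous process,
  given which arrivals are Poisson. By conditioning on that process,
  Theorem \ref{thm:tracking} and Proposition \ref{prop:cost} continue
  to hold.
\end{remark}

\subsection{The Cost of Certain Fulfillment}
If we inflate a feasible plan by a factor $1+\delta$ and track it with
lag $L=\delta$, then every quota is met. In a second price auction the
inflation costs $O(\delta)$ and the tracking costs
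$O(\eps^2/\delta^2)$. Balancing these terms gives the main result.

\begin{theorem}[Dimension-Free Premium]
  \label{thm:main}
  Under Assumption \ref{ass:elastic} there is a constant $K$, depending
  only on $k$, such that every instance of granularity $\eps\le1$
  satisfies
  \[
    V^{2nd}\le(1+K\eps^{2/3})\,\Phi^{2nd},\qquad
    V^{1st}\le(1+K\eps^{1/2})\,\Phi^{1st}.
  \]
\end{theorem}

The results for fixed networks cited above might suggest that the
second price premium should be of order $\eps\log(1/\eps)$. This fails
as soon as an item can count toward two quotas.

\begin{theorem}[Lower Bound -- Second Price Case]
  \label{thm:lower}
  There is an absolute constant $c>0$ with the following property. For
  every $k>0$, every even $d\ge2$ and every $C\ge d^2/4$, there is an
  instance of granularity $\eps=\sqrt d/C$ with
  \[
    V^{2nd}\ge\Bigl(1+\frac ck\,\eps^{2/3}\Bigr)\Phi^{2nd}.
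  \]
  Its supply curves are time-independent multiples of $x^k$, its quotas
  are at least $C$ and share one deadline, and each item gives unit
  credit to at most $d$ quotas.
\end{theorem}

In this instance, items that are bought for one expensive quota also
add noise to many cheap quotas. The bidder must either overfill the
cheap quotas or distort its purchases of the expensive items.

\subsection{Non-overlapping Contracts}
Without overlap the premium is much smaller, and its worst case can be
found exactly. Let $\sigma_0=0$, and for integers $c\ge1$ let
$\sigma_c$ be the unique solution in $[\alpha,\infty)$ of
\begin{equation}
  \label{eq:sigma}
  \sigma_c^{\alpha-1}(\sigma_c-\alpha)=\sigma_{c-1}^\alpha.
\end{equation}

\begin{theorem}[Logarithmic Supply Inflation]
  \label{thm:disjoint}
  Consider non-overlapping contracts in a second price auction under
  Assumption \ref{ass:elastic}, and let $C=\min_iC_i$. Then
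  \[
    V\le\Phi(\sigma_{C_1},\dots,\sigma_{C_N})
    \le(\sigma_C/C)^\alpha\,\Phi(C_1,\dots,C_N).
  \]
  Both inequalities are equalities for one contract and one type with
  $W(x,t)=x^k$. For fixed $k$, $\sigma_c=c+\frac{1}{2k}\log c+O(1)$ as
  $c\to\infty$.
\end{theorem}

For instance, when $k=1$, delivering a million items with certainty
costs no more than delivering a million and eight on average.

\subsection{Differences Between First and Second Price Auctions}
The simulations of \cite{KMM} find little difference between the fluid
solutions for the two auctions. Their worst-case premiums, however,
have different orders. The second price cost $\int_0^sW^{-1}$ is always
one derivative smoother than $W^{-1}$. The first price cost
$sW^{-1}(s)$ inherits any kink in the supply curve, and at a kink small
fluctuations in the rate have a first order cost.

\begin{proposition}[Lower Bound -- First Price Case]
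  \label{prop:first}
  The curve $W(x,t)=\min(x^k,x^{2k})$ satisfies Assumption
  \ref{ass:elastic} and has a convex first price acquisition cost. For
  one contract of size $C\ge1$ with deadline $T=C$,
  \[
    V^{1st}\ge\Bigl(1+\frac{1}{8k\sqrt C}\Bigr)\Phi^{1st}.
  \]
\end{proposition}

Table \ref{tab:rates} collects these results.

\begin{table}[h]
  \centering
  \begin{tabular}{lcc}
    \toprule
    & Second price & First price\\
    \midrule
    Non-overlapping contracts
    & $(1+o(1))\frac{\alpha}{2k}\,\eps\log(1/\eps)$ & $\Theta(\eps^{1/2})$\\
    Overlapping quotas & $\Theta(\eps^{2/3})$ & $\Theta(\eps^{1/2})$\\
    \bottomrule
  \end{tabular}
  \caption{Worst-case premium under Assumption \ref{ass:elastic} over
    instances of granularity at most $\eps$, for fixed $k$ as
    $\eps\to0$.}
  \label{tab:rates}
\end{table}

\section{Computational Methods and Extensions}
\label{sec:methods}

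\subsection{Implementing the Bids}
Algorithm \ref{alg:bidding} summarizes the policy behind Theorem
\ref{thm:main}. The fluid problem is solved only once. Both $Z_e$ and
Equation \eqref{eq:jump} involve only the quotas that $e$ serves, since
the other factors of $p$ cancel. The root $u$ can be found by
bisection.

\begin{algorithm}[h]
  \DontPrintSemicolon
  \caption{Bidding with Certain Fulfillment}
  \label{alg:bidding}
  \KwIn{Elastic supply curves, granularity $\eps\le1$, a feasible plan $(x,\gamma)$}
  $\delta\leftarrow\eps^{2/3}$ (second price) or $\eps^{1/2}$ (first price)\;
  $L\leftarrow\delta$, $q\leftarrow\lceil\alpha/2\rceil$; draw $w$ from $p$\;
  $s_e(t)\leftarrow(1+\delta)W_e(x_e(t),t)$ and $r_e(t)\leftarrow\gamma_e(t)s_e(t)$\;
  let $w$ move with velocity $-\sum_er_e(t)a_e$\;
  \For{each item, arriving at time $t$ and assigned by $\gamma(t)$ to a placement $e$}{
    bid $W_e^{-1}\bigl(\varphi(Z_e(w))s_e(t),t\bigr)$\;
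    \lIf{the item is won}{$w\leftarrow w+ua_e$, with $u$ from \eqref{eq:jump}}
  }
\end{algorithm}

\subsection{Bounded Supply}
\label{sec:bounded}
Now suppose that bids cannot exceed $\bar x_j(t)>0$, and that
Assumption \ref{ass:elastic} holds only on $(0,\bar x_j(t)]$. This
covers curves such as $\lambda(t)(1-\exp(-x))$ with a fixed maximum
bid. The \textit{capped} controller truncates its bids at
$\bar x_j(t)$. It generates the missing intensity by private
randomization, and updates the buffer at these fictitious wins as it
does at real ones.

\begin{proposition}[Tracking with Bounded Supply]
  \label{prop:bounded}
  In this setting, consider a plan that wins $n<\infty$ items in
  expectation and has headroom $\eta>0$, meaning that
  $(1+\eta)W_e(x_e(t),t)\le W_e(\bar x_{j(e)}(t),t)$ for all $e,t$. For
  $L\ge\eps$ and $q\ge\alpha/2$, the capped controller satisfies the
  cost bounds of Proposition \ref{prop:cost}. It satisfies
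  \eqref{eq:lag} for all windows with probability at least
  $1-n\eta\bigl(9q\eps/(\eta L)\bigr)^{2q}$.
\end{proposition}

For fixed $\eta$ and $q$, with $L=\eps^{2/3}$, the failure probability
is $O(n\eps^{2q/3})$. The exponent can be made as large as desired by
changing only the constants.

\subsection{Capacities and Revenue Management}
A variant of the controller never gets far \textit{ahead} of its plan.

\begin{proposition}[Tracking with Bounded Lead]
  \label{prop:lead}
  Let $a_e,r_e,L$ be as in Theorem \ref{thm:tracking}, and put
  $\Delta=\pi^2\eps^2/L^2$. There is a controller with intensities
  $\theta_e(t)r_e(t)$ such that, almost surely, for all $t'\le t$,
  \[
    \sum_ea_e\bigl(X_e(t)-X_e(t')\bigr)\le\sum_ea_e\int_{t'}^tr_e(s)\dd s+L\one.
  \]
  For every $t$, it satisfies $\E\theta_e(t)\ge1-\Delta$ and
  $\E(\theta_e(t)-1)^2\le2\Delta$.
\end{proposition}

In network revenue management \cite{GvR}, a sale of product $e$ uses
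$v_{ie}$ units of a resource $i$ of capacity $C_i$, and we define
$\eps$ as before. Sales are Poisson with price-dependent rates, and a
product may be closed at any time. A fluid plan need only respect the
capacities in expectation.

\begin{theorem}[Network Revenue Management]
  \label{thm:nrm}
  Suppose that the demand rate for each product is either $(A-x)_+/B$
  or $A\exp(-x/B)$, where $x$ is its own price and the known
  coefficients $A,B>0$ depend arbitrarily on the product and
  (measurably) on time. For every fluid plan, some pricing policy
  respects the capacities almost surely and earns in expectation at
  least $1-6\eps^{2/3}$ times the revenue of the plan.

  Conversely, for every even $d\ge2$ and $C\ge d^2/4$, there is such an
  instance with $\eps=\sqrt d/C$ in which no policy respecting the
  capacities earns more than $1-c\eps^{2/3}$ times the fluid optimum.
  Here $c>0$ is an absolute constant.
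\end{theorem}

\section{Conclusions}
\label{sec:conclusion}
In an elastic Poisson market, a fluid bidding plan can be turned into a
policy that always delivers. The premium is bounded in terms of the
granularity and the elasticity alone, and we have found its worst-case
order in both auctions, with and without overlapping quotas. This gives
a quantitative basis for the supply inflation proposed in \cite{KMM}.
It also shows that the two auctions, though close in the fluid model,
differ in how cheaply they allow randomness to be corrected.

The analysis assumes that the current supply curves are known, and that
an item's credits are known when the bid is placed. It treats quotas
and capacities separately rather than together. We have not optimized
the constants in Theorem \ref{thm:main} or tested the controller on
market data.

\appendix
\section{Proofs}

\subsection{Proofs of Main Results}
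We begin with two lemmas. In the first, $p$ is the density
\eqref{eq:density} with any exponent $m\ge2$.

\begin{lemma}[Invariance]
  \label{lem:invariance}
  For each $e$, let $J_e(w,\cdot)$ be a kernel from $Q$ to $Q$ whose
  total mass $\Theta_e(w)$ is continuous on $Q$ and integrable with
  respect to $p$. Suppose that, for every Borel set $A\subseteq Q$,
  \begin{equation}
    \label{eq:balance}
    \int_Qp(w)J_e(w,A)\dd w\le\int_A\bigl(\Theta_e(w)-Z_e(w)\bigr)p(w)\dd w.
  \end{equation}
  Let $w(0)$ have density $p$. Let $w(t)$ move with velocity
  $-b(t)=-\sum_er_e(t)a_e$, and jump with intensity
  $\sum_er_e(t)J_e(w(t-),\cdot)$. Then almost surely $w$ stays in $Q$
  and makes finitely many jumps, and $w(t)$ has density $p$ for every
  $t$.
\end{lemma}

\begin{proof}
  By \eqref{eq:balance} and continuity, $\Theta_e\ge Z_e$ on $Q$. Put
  \[
    \Theta(w,t)=\sum_er_e(t)\Theta_e(w),\qquad
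    G(w,t)=p(w)\sum_er_e(t)\bigl(\Theta_e(w)-Z_e(w)\bigr)\ge0.
  \]
  Along any path $y(s)$ in $Q$ with velocity $-b(s)$, we have for
  almost every $s$
  \begin{equation}
    \label{eq:flow}
    \frac{\mathsf d}{\mathsf ds}p(y(s))=G(y(s),s)-\Theta(y(s),s)\,p(y(s)).
  \end{equation}
  Since $G\ge0$, the probability $\exp(-\int_s^t\Theta)$ of following
  this path from $s$ to $t$ without a jump is at most
  $p(y(t))/p(y(s))$. This tends to zero as $y(t)$ approaches
  $\partial Q$. Hence the process almost surely jumps before it can
  drift out of $Q$, and it is defined until its jumps accumulate, if
  they ever do.

  Let $\nu_n(t,A)$ be the probability that there are at most $n$ jumps
  in $[0,t]$ and that $w(t)\in A$. We show by induction that
  $\nu_n(t,\cdot)\le p(w)\dd w$ for all $t$, starting from
  $\nu_{-1}=0$. The times and landing points of the first $n$ jumps
  have mean measure
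  \[
    \sum_er_e(s)\dd s\int_Q\nu_{n-1}(s,\mathsf dw')J_e(w',\mathsf dw)
    \le G(w,s)\dd w\dd s,
  \]
  by the induction hypothesis and \eqref{eq:balance}. Fix $t$ and
  $w\in Q$, and let $y(s)=w+\int_s^tb$. Set
  $S(s)=\exp(-\int_s^t\Theta(y(\tau),\tau)\dd\tau)$ if
  $y([s,t])\subset Q$, and $S(s)=0$ otherwise. We decompose according
  to the last jump before $t$, if there is one. The drift is a
  translation and so preserves Lebesgue measure. It follows that
  $\nu_n(t,\cdot)$ has a density, which at $w$ is at most
  \[
    p(y(0))S(0)+\int_0^tG(y(s),s)S(s)\dd s,
  \]
  where terms with $S=0$ are omitted. On the interval where $S>0$,
  Equation \eqref{eq:flow} shows that the integrand is the derivative
  of $p(y(s))S(s)$. The expression is therefore at most
  $p(y(t))S(t)=p(w)$, which completes the induction.

  Letting $n\to\infty$, the expected number of jumps is at most
  $\sum_e\int_0^Tr_e\dd t\int_Q\Theta_ep\dd w$, which is finite. So the
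  jumps do not accumulate. The law of $w(t)$ is then a probability
  measure dominated by $p(w)\dd w$, and must equal it.
\end{proof}

\begin{lemma}[Transport Along a Chord]
  \label{lem:transport}
  Let $I=(s_0,s_1)$ be a bounded interval. Let $g\ge0$ be continuously
  differentiable on $I$ with $g(s_1-)=0$, and let $h$ be continuous on
  $I$ with $h>\max(0,g')$. For each $s\in I$ there is a unique
  $\tau(s)\in[s,s_1)$ such that $\int_s^{\tau(s)}h=g(\tau(s))$. The
  image of the measure $h\dd s$ under $\tau$ is at most $(h-g')\dd s$.
\end{lemma}

\begin{proof}
  The function $\tau\mapsto\int_s^\tau h-g(\tau)$ has derivative
  $h-g'>0$. It is non-positive at $s$ and positive near $s_1$, so it
  has a unique zero in $[s,s_1)$. If $H$ is an antiderivative of $h$,
  then $\tau=(H-g)^{-1}\circ H$. Thus $\tau$ is increasing and
  continuously differentiable, with $(h-g')(\tau(s))\,\tau'(s)=h(s)$.
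  The image of $h\dd s$ is therefore the restriction of $(h-g')\dd s$
  to $\tau(I)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tracking}]
  \textit{Invariance.} On each chord $\{w+sa_e\}\cap Q$, apply Lemma
  \ref{lem:transport} with $g(s)=p(w+sa_e)$ and $h=\varphi(Z_e)g$. Its
  hypotheses hold because $g'=Z_eg$ and $\varphi(z)>\max(0,z)$. Hence
  \eqref{eq:jump} has a unique solution $u=u_e(w)$, which is continuous
  in $w$ by the implicit function theorem. Let $J_e(w,\cdot)$ be the
  point mass of weight $\Theta_e(w)=\varphi(Z_e(w))$ at $w+u_e(w)a_e$.
  Integrating the conclusion of Lemma \ref{lem:transport} over the
  chords parallel to $a_e$ gives \eqref{eq:balance}. Also
  $\Theta_ep\le p+|\langle a_e,\nabla p\rangle|$ is bounded. So Lemma
  \ref{lem:invariance} applies.

  \textit{The bound $u\le1$.} If $w+a_e\notin Q$, this follows from the
  convexity of $Q$. Otherwise, by the monotonicity in the proof of
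  Lemma \ref{lem:transport}, it suffices to show that
  \begin{equation}
    \label{eq:key}
    g(1)\le\int_0^1\varphi(z(s))\,g(s)\dd s,\qquad\text{where }z=g'/g.
  \end{equation}
  By log-concavity, $z'\le0$. Let
  $R(z,s)=\varphi(z)\int_0^s\exp(-zy)\dd y$. This is the distribution
  function of a random variable $Y$ on $[0,1]$ with density
  proportional to $\exp(-zy)$. Therefore
  \[
    R(z,0)=0,\quad R(z,1)=1,\quad\partial_sR+zR=\varphi(z),\quad
    \partial_zR=-\operatorname{Cov}(\one_{\{Y\le s\}},Y)\ge0.
  \]
  It follows that
  \[
    \frac{\mathsf d}{\mathsf ds}\bigl[g(s)R(z(s),s)\bigr]
    =g(s)\bigl[\varphi(z(s))+z'(s)\,\partial_zR\bigr]\le g(s)\varphi(z(s)).
  \]
  Integrating over $[0,1]$ gives \eqref{eq:key}.

  \textit{The lag.} Since $a_e\ge0$ and $u\le1$, the left side of
  \eqref{eq:lag} is at least the sum of the jumps of $w$ in $(t',t]$.
  That sum equals $w(t)-w(t')+\int_{t'}^tb$. Both $w(t)$ and $w(t')$
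  lie in $Q$, so \eqref{eq:lag} follows.

  \textit{The moments.} Under $p$, the variables $\cot(\pi w_i/L)$ are
  independent, with density proportional to $(1+y^2)^{-(m+2)/2}$. This
  is a scaled Student law. So they can be written as $\xi_i/\chi_i$,
  where $\xi_i$ is standard normal, $\chi_i^2$ is chi-squared with
  $m+1$ degrees of freedom, and all these variables are independent. In
  particular $Z_e$ is symmetric. Conditioning on the $\chi_i$ and then
  using Jensen's inequality,
  \[
    \E\Bigl(\sum_i\frac{a_{ie}\xi_i}{\chi_i}\Bigr)^{2q}
    =(2q-1)!!\;\E\Bigl(\sum_i\frac{a_{ie}^2}{\chi_i^2}\Bigr)^q
    \le\frac{(2q-1)!!\;\|a_e\|_2^{2q}}{(m-1)(m-3)\cdots(m-2q+1)}.
  \]
  Each of the $q$ factors in the denominator is at least $2q$, and
  $(2q-1)!!\le q^q$. The left side of \eqref{eq:moment} is thus at most
  $m\pi\eps/(\sqrt2L)\le9q\eps/L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
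  Fix $e$ and $t$. Let $s=W_e(x_e(t),t)$, and let $Z=Z_e(w)$ with $w$
  drawn from $p$. By Theorem \ref{thm:tracking}, tracking replaces the
  cost rate $\gamma_e\Lambda_e(s)$ by
  $\gamma_e\E\Lambda_e(\varphi(Z)s)$. We may assume $s>0$. Put
  $\zeta=9q\eps/L\le9q$.

  In a second price auction, \eqref{eq:scale2} gives
  $\E\Lambda(\varphi(Z)s)\le\Lambda(s)\max(1,\E\varphi(Z)^\alpha)$.
  There is a constant $K_0$, depending only on $\alpha$, such that
  \[
    \varphi(z)^\alpha\le1+\alpha z/2+K_0(z^2+z^{2q})\qquad\text{for all }z.
  \]
  For $|z|\le1$ this is Taylor's theorem. For $|z|>1$ it follows from
  $\varphi(z)\le2|z|$ and $2q\ge\alpha$. Since $\E Z=0$, inequality
  \eqref{eq:moment} yields
  $\E\varphi(Z)^\alpha\le1+K_0(\zeta^2+\zeta^{2q})\le1+K\eps^2/L^2$.

  In a first price auction, \eqref{eq:scale1} and Minkowski's
  inequality bound the ratio of the cost rates by
  $\E(1+|Z|)^\alpha\le(1+\zeta)^\alpha\le1+K\eps/L$. In both cases we
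  conclude by summing over $e$ and integrating over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  We may assume $\Phi<\infty$. Run Algorithm \ref{alg:bidding} on any
  feasible plan of finite cost. The inflated rates satisfy
  $\sum_ea_{ie}\int_0^{T_i}r_e\ge1+\delta$. Since $L=\delta$,
  inequality \eqref{eq:lag} gives $\sum_ea_{ie}X_e(T_i)\ge1$ for all
  $i$ almost surely, so the policy is feasible for \eqref{eq:S}.
  Inflation multiplies the cost by at most $(1+\delta)^\alpha$. Since
  $\eps\le\delta\le1$, Proposition \ref{prop:cost} applies, and in
  either auction it contributes a factor of at most $1+K\delta$. Now
  take the infimum over plans.
\end{proof}

The lower bound uses one half of a standard variational formula (see
\cite{BDM}), which we prove for completeness. Let
$\psi(\theta)=\theta\log\theta-\theta+1\ge0$.

\begin{lemma}[Entropy Bound]
  \label{lem:entropy}
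  Let $X=(X_j)$ be finitely many counting processes on $[0,1]$ without
  common jumps, with intensities $\lambda_j\theta_j(t)$ and
  $\E X_j(1)<\infty$. Let $X^0$ consist of independent Poisson
  processes with rates $\lambda_j$. For every bounded function
  $\Gamma$,
  \[
    \E\,\Gamma(X(1))+\sum_j\lambda_j\E\int_0^1\psi(\theta_j(t))\dd t
    \ \ge\ -\log\E\exp\bigl(-\Gamma(X^0(1))\bigr).
  \]
\end{lemma}

\begin{proof}
  Let $U(y,t)=-\log\E\exp(-\Gamma(y+X^0(1-t)))$, which is bounded. Let
  $D_j$ be its increment when $y_j$ increases by one. The backward
  equation for $\exp(-U)$ reads
  $\partial_tU=\sum_j\lambda_j(\exp(-D_j)-1)$. So $U(X(t),t)$ has drift
  \[
    \sum_j\lambda_j\bigl(\exp(-D_j)-1+\theta_jD_j\bigr)\ge-\sum_j\lambda_j\psi(\theta_j),
  \]
  where the inequality follows by minimizing over each $D_j$. Integrate
  over $[0,1]$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
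  \textit{The instance.} Put $h=d/2$ and $n=(hC)^{2/3}$, so that
  $h^2\le n\le C$. All deadlines equal $1$. There are
  $S=\lceil C/n\rceil$ blocks, each consisting of $h$ pairs of quotas
  of size $C$. There is also one common quota, indexed by $0$, of size
  $Sn$. Each item type has a single placement, and each block has the
  following types.
  \begin{itemize}
  \item One \textit{broad} type credits all $2h$ quotas of the block.
    For it, set $\lambda_j=C-n/2$ and $\mu_j=2h$.
  \item For each of the $2^h$ ways of choosing one quota from every
    pair, a \textit{narrow} type credits the chosen quotas and quota
    $0$. For it, set $\lambda_j=n2^{-h}$ and $\mu_j=\sqrt n$.
  \end{itemize}
  Let $W_j(x)=\lambda_j(x/\mu_j)^k$, so that
  $\Lambda_j(\theta\lambda_j)=\mu_j\lambda_j\theta^\alpha/\alpha$. The
  granularity is $\sqrt{2h}/C$. The rates $\lambda_j$ meet every quota
  with equality, so
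  \[
    \Phi\le\Phi_0=\frac1\alpha\sum_j\mu_j\lambda_j
    \le\frac{S(2hC+n^{3/2})}{\alpha}=\frac{3ShC}{\alpha}.
  \]
  Set $\rho_0=\sqrt n-h\ge0$, and $\rho_i=1$ for all other quotas. Then
  $\mu_j=\sum_i\rho_iv_{ij}$ for every $j$.

  \textit{Decomposing the cost.} Take a feasible policy of finite cost,
  with intensities $\lambda_j\theta_j(t)$. By convexity its cost rate
  on type $j$ is at least $\Lambda_j(\theta_j\lambda_j)$. From
  $\theta^\alpha\ge\theta+(\alpha-1)\theta\log\theta$ we get
  \[
    \frac{\theta^\alpha-1}{\alpha}\ge\theta-1+\frac{\psi(\theta)}{k+1}.
  \]
  Let $F_i=\sum_jv_{ij}X_j(1)$ be the final credit of quota $i$. Then
  $\sum_j\mu_j\lambda_j\E\int(\theta_j-1)=\sum_i\rho_i\E(F_i-C_i)$, and
  $F_i\ge C_i$ almost surely. Hence the cost is at least
  $\Phi_0+\mathcal D/(k+1)$, where
  \begin{equation}
    \label{eq:D}
    \mathcal D=\sum_i\rho_i\E|F_i-C_i|+\sum_j\mu_j\lambda_j\E\int_0^1\psi(\theta_j)\dd t.
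  \end{equation}

  \textit{Bounding $\mathcal D$.} For a pair $\{i,i'\}$, let
  $Y=F_i-F_{i'}$. This depends only on the narrow wins, and
  $|Y|\le|F_i-C|+|F_{i'}-C|$. Let $\Gamma$ be the sum of
  $\min(1,|Y|/\sqrt n)$ over all pairs. Lemma \ref{lem:entropy},
  applied to the narrow types, gives
  \[
    \mathcal D\ge-\sqrt n\,\log\E^0\exp(-\Gamma),
  \]
  where $\E^0$ refers to uncontrolled Poisson arrivals with rates
  $\lambda_j$.

  Under this law the blocks are independent. The number $\nu$ of narrow
  items in a block is Poisson with mean $n$. Given $\nu$, the $h$
  differences $Y$ of the block are independent, and each is a sum of
  $\nu$ independent uniform signs. Since $\E^0[Y^2\mid\nu]=\nu$ and
  $\E^0[Y^4\mid\nu]\le3\nu^2$, the Paley--Zygmund inequality shows that
  $Y^2\ge\nu/4$ with conditional probability at least $3/16$. So when
  $\nu\ge n/2$,
  \[
    \E^0\bigl[\exp(-\min(1,|Y|/\sqrt n))\bigm|\nu\bigr]
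    \le1-\tfrac3{16}\bigl(1-\exp(-\tfrac13)\bigr)\le\exp(-\tfrac1{20}).
  \]
  Put $y=\exp(-h/20)$. By the Chernoff bound, the event $\nu<n/2$ has
  probability at most $\exp(-n/8)\le y$. Each block therefore
  contributes a factor of at most $y+(1-y)y=2y-y^2$ to
  $\E^0\exp(-\Gamma)$. The ratio $\log(2y-y^2)/\log y$ is continuous
  and positive on $(0,\exp(-1/20)]$, and tends to $1$ as $y\to0$, so it
  is bounded away from zero. For an absolute constant $c_1>0$ we thus
  have
  \begin{equation}
    \label{eq:Dbound}
    \mathcal D\ge c_1Sh\sqrt n
    \ge\frac{c_1}{3}\,\frac{\sqrt n}{C}\sum_j\mu_j\lambda_j.
  \end{equation}
  Finally, $\sqrt n/C=2^{-1/3}\eps^{2/3}$ and
  $\sum_j\mu_j\lambda_j/(k+1)=\Phi_0/k$, which proves the theorem.
\end{proof}

\subsection{Additional Proofs}

\begin{proof}[Proof of Lemma \ref{lem:scaling}]
  For $y\ge1$, elasticity gives $W(y^{1/k}x)\ge ys$, and hence
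  $W^{-1}(ys)\le y^{1/k}x$. For $0<y\le1$ both inequalities are
  reversed. On either side of $\theta=1$, therefore,
  \[
    \Lambda^{2nd}(\theta s)-\Lambda^{2nd}(s)=s\int_1^\theta W^{-1}(ys)\dd y
    \le xs\int_1^\theta y^{1/k}\dd y.
  \]
  This is the first part of \eqref{eq:scale2}, and $\theta=0$ gives the
  second. Inequality \eqref{eq:scale1} follows from
  $W^{-1}(\theta s)\le\max(1,\theta^{1/k})\,x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disjoint}]
  \textit{Reduction to constant bids.} Take a plan of finite cost for
  the requirements $\sigma_{C_i}$, and keep its allocations. Fix a
  contract $i$. For $t\le T_i$, let
  $W(x,t)=\sum_e\gamma_e(t)W_e(x,t)$, where the sum is over the
  placements of $i$. This curve is elastic, and we write $\Lambda$ for
  its second price acquisition cost. The function
  $x\mapsto\int_0^{T_i}W(x,t)\dd t$ is continuous, vanishes at $0$ and
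  is unbounded. So it equals $\sigma_{C_i}$ at some bid $\rho$. For
  each $e$ and $t$, the quantity
  $f_e(x)-\rho W_e(x)=\int_0^x(y-\rho)\dd W_e(y)$ is minimized at
  $x=\rho$. Hence the constant bid $\rho$ costs no more than the plan
  spends on contract $i$.

  \textit{The policy.} Let $s(t)=W(\rho,t)$ and $y(t)=\int_t^{T_i}s$.
  While $c\ge1$ items are missing, place a common bid on the placements
  of $i$ that wins at rate $\theta s(t)$, where $\theta=\sigma_c/y(t)$.
  Afterwards, set $\theta=0$. The clock $y$ runs down from
  $\sigma_{C_i}$ to $0$. Starting at $y$ with $c$ items missing, the
  probability of no win before the clock reaches $z$ is
  $(z/y)^{\sigma_c}$. This vanishes as $z\to0$, so the contract is
  fulfilled almost surely.

  Let $H_c(y)$ be the expectation of $\int\theta^\alpha s\dd t$ from
  this state. We claim that $H_c(y)=\sigma_c^\alpha y^{1-\alpha}$. This
  holds for $c=0$, and by induction and \eqref{eq:sigma},
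  \[
    H_c(y)=\int_0^y\Bigl(\frac zy\Bigr)^{\sigma_c}
    \Bigl[\Bigl(\frac{\sigma_c}{z}\Bigr)^\alpha+\frac{\sigma_c}{z}H_{c-1}(z)\Bigr]\dd z
    =\frac{\sigma_c^\alpha+\sigma_c\sigma_{c-1}^\alpha}{\sigma_c-\alpha+1}\,y^{1-\alpha}
    =\sigma_c^\alpha y^{1-\alpha}.
  \]
  Thus $\E\int_0^{T_i}(\theta^\alpha-1)s\dd t
  =H_{C_i}(\sigma_{C_i})-\sigma_{C_i}=0$. By \eqref{eq:scale2} with
  $x=\rho$, the expected cost is at most
  $\int_0^{T_i}\Lambda(s(t),t)\dd t$, the cost of the constant bid.
  Summing over $i$ proves the first inequality.

  \textit{The sequence $\sigma_c$.} By \eqref{eq:sigma},
  \[
    \sigma_c-\sigma_{c-1}=\sigma_c\bigl[1-(1-\alpha/\sigma_c)^{1/\alpha}\bigr]
    =1+\frac{\alpha-1}{2\sigma_c}+O(\sigma_c^{-2}).
  \]
  All coefficients of this series in $1/\sigma_c$ are positive, so the
  increments are at least $1$ and decreasing. Hence $\sigma_c/c$ is
  non-increasing, and scaling a plan by $\sigma_C/C$ proves the second
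  inequality. Summing the increments with $\sigma_c\ge c$ gives
  $\sigma_c=c+O(\log c)$. Substituting this back gives the stated
  expansion.

  \textit{Equality.} For $W(x,t)=x^k$ and deadline $T$, we have
  $\Lambda(r)=r^\alpha/\alpha$, and Jensen's inequality gives
  $\Phi(C)=C^\alpha T^{1-\alpha}/\alpha$. For $\eta>0$, put
  $\tau=T+\eta-t$ and $U_c(t)=\sigma_c^\alpha\tau^{1-\alpha}/\alpha$.
  For $c\ge1$ we have $U_c-U_{c-1}=(\sigma_c/\tau)^{\alpha-1}$ and
  $U_c'=(1-1/\alpha)(\sigma_c/\tau)^\alpha$. Young's inequality
  therefore gives
  \[
    \Lambda(r)+U_c'-r(U_c-U_{c-1})\ge0\qquad\text{for all }r\ge0.
  \]
  So under any policy of finite cost, the integrated cost rate plus
  $U_{c(t)}(t)$ is a submartingale, where $c(t)$ is the number of
  missing items. A feasible policy has $c(T)=0$ and so costs at least
  $U_C(0)$. Letting $\eta\to0$ gives $V\ge\Phi(\sigma_C)$.
\end{proof}

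\begin{proof}[Proof of Proposition \ref{prop:first}]
  The ratio $W(x)/x^k=\min(1,x^k)$ is non-decreasing, and
  $\Lambda(r)=\max(r^{1+1/k},r^{1+1/(2k)})$ is convex. Its two tangents
  at $r=1$ give
  \[
    \Lambda(r)\ge1+\Bigl(1+\frac3{4k}\Bigr)(r-1)+\frac{|r-1|}{4k}.
  \]
  The constant rate $1$ shows that $\Phi\le C$. Consider a feasible
  policy of finite cost, with intensity $r(t)$. By convexity its cost
  rate is at least $\Lambda(r(t))$. Since
  $\E\int_0^C(r-1)\dd t=\E|X(C)-C|$, its cost is at least
  \[
    C+\frac1{4k}\Bigl(\E|X(C)-C|+\E\int_0^C|r-1|\dd t\Bigr).
  \]
  Form a process $Y$ by keeping each win with probability $\min(1,1/r)$
  and adding points at rate $(1-r)_+$. It has intensity $1$, so it is a
  Poisson process by Watanabe's theorem \cite{Bremaud}. Moreover
  $\E|X(C)-Y(C)|\le\E\int_0^C|r-1|\dd t$. The bracket above is
  therefore at least $\E|Y(C)-C|$. The second and fourth central
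  moments of $Y(C)$ are $C$ and $3C^2+C$, so H\"older's inequality
  gives $\E|Y(C)-C|\ge C^{3/2}/(3C^2+C)^{1/2}\ge\sqrt C/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
  Extend each curve beyond its cap by $W(x)=W(\bar x)(x/\bar x)^k$. The
  extended curves satisfy Lemma \ref{lem:scaling}, and the buffer
  evolves exactly as in Theorem \ref{thm:tracking}. Capping a bid only
  lowers its cost rate, so the proof of Proposition \ref{prop:cost}
  gives the cost bounds. Fictitious wins for $e$ have intensity at most
  \[
    r_e\bigl(\varphi(Z_e)-1-\eta\bigr)_+\le r_e(|Z_e|-\eta)_+\le r_e\,\eta\,(Z_e/\eta)^{2q}.
  \]
  By \eqref{eq:moment}, their expected total number is at most
  $n\eta(9q\eps/(\eta L))^{2q}$. If there are none, \eqref{eq:lag}
  holds for the real wins.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lead}]
  Use the density \eqref{eq:density} with $m=2$. For $x,y>0$, let
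  $\mathcal M(x,y)=x\varphi(\log(y/x))$, and let $\mathcal M=0$ if
  $xy=0$. This is the reciprocal of the logarithmic mean of $1/x$ and
  $1/y$. It is therefore continuous, non-decreasing in each argument,
  and lies between the harmonic and geometric means of $x$ and $y$. The
  buffer drifts as before. We set
  \[
    \theta_e=\mathcal M\bigl(p(w),p(w+a_e)\bigr)/p(w),
  \]
  and a point of $X_e$ moves the buffer by exactly $a_e$. Note that
  $\theta_e=0$ if $w+a_e\notin Q$.

  To preserve $p$ we add fictitious jumps. On a chord $I$ in direction
  $a_e$, let $g(s)=p(w+sa_e)$ and $h_1(s)=\mathcal M(g(s),g(s+1))$. For
  $s\in I$ and $z=g'(s)/g(s)$, log-concavity gives
  $g(s+y)\le g(s)\exp(zy)$ for all $y$. Hence
  $h_1(s-y)\le g(s)\varphi(z)\exp(-zy)$. Integrating over $y\in[0,1]$
  shows that
  \[
    g_2(s)=g(s)-\int_{s-1}^sh_1
  \]
  satisfies $0\le g_2\le g$. Apply Lemma \ref{lem:transport} to $g_2$
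  and $h_2=|g_2'|+g$, and let the buffer make the resulting jumps at
  rate $r_eh_2/g$. Per unit of $r_e$, the two kinds of jump carry
  $g\dd s$ to a measure with density at most
  \[
    h_1(s-1)+h_2(s)-g_2'(s)=h_1(s)+h_2(s)-g'(s).
  \]
  This is \eqref{eq:balance} with $\Theta_ep=h_1+h_2$, which is a
  bounded continuous function on $Q$. So Lemma \ref{lem:invariance}
  applies. All jumps are non-negative, so
  $\sum_ea_e(X_e(t)-X_e(t'))\le w(t)-w(t')+\int_{t'}^tb$. This proves
  the pathwise bound.

  For the moments, write $\tilde p(w)=p(w+a_e)$. The function $\sqrt p$
  is Lipschitz on $\R^N$. For $m=2$, the variable $\cot(\pi w_i/L)$ has
  mean $0$ and variance $1$. Therefore
  \[
    \int_{\R^N}\bigl(\sqrt{\tilde p}-\sqrt p\bigr)^2
    \le\int_{\R^N}\langle a_e,\nabla\sqrt p\rangle^2=\tfrac14\E Z_e^2\le\Delta.
  \]
  Since $(\sqrt{\tilde p}+\sqrt p)^2\le2(\tilde p+p)$, it follows that
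  $\int(\tilde p-p)^2/(\tilde p+p)\le2\Delta$. The harmonic mean bound
  now gives
  \[
    \E\theta_e\ge\int\frac{2p\tilde p}{p+\tilde p}
    =1-\frac12\int\frac{(\tilde p-p)^2}{\tilde p+p}\ge1-\Delta.
  \]
  Let $R=\tilde p/p$. If $R\ge1$, then $0\le\theta_e-1\le\sqrt R-1$. If
  $R\le1$, then $0\le1-\theta_e\le(1-R)/(1+R)\le\sqrt2(1-\sqrt R)$.
  Hence $\E(\theta_e-1)^2\le2\E(\sqrt R-1)^2\le2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nrm}]
  The revenue rate from selling at rate $r$ is $\Pi(r)=r(A-Br)$ or
  $\Pi(r)=Br\log(A/r)$. Both functions are concave and vanish at $0$.
  They are negative at rates too large to be reached with a
  non-negative price. When such a rate is requested, the seller closes
  the product and simulates the sales privately. It thus always earns
  at least $\Pi$, and its real sales never exceed those recorded by the
  controller.

  We may assume that the planned rates do not exceed the maximizers of
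  $\Pi$, since lowering them to these values raises revenue and frees
  capacity. For a positive rate $r$ in this range,
  \begin{equation}
    \label{eq:revenue}
    \Pi(\theta r)\ge\Pi(r)\bigl[1+\beta(\theta-1)-(\theta-1)^2\bigr]
    \quad\text{for all }\theta\ge0,
  \end{equation}
  where $\beta=r\Pi'(r)/\Pi(r)\in[0,1]$. In the linear case this holds
  because $Br^2\le\Pi(r)$. In the exponential case it holds because
  $\psi(\theta)\le(\theta-1)^2$ and $Br\le\Pi(r)$.

  We may also assume $6\eps^{2/3}<1$. Put $L=4\eps^{2/3}$, multiply the
  planned rates by $1-L$, and apply Proposition \ref{prop:lead}. The
  capacities are then respected almost surely. By concavity and
  \eqref{eq:revenue}, the fraction of the planned revenue that is
  earned is at least
  \[
    (1-L)(1-3\Delta)\ge1-\Bigl(4+\frac{3\pi^2}{16}\Bigr)\eps^{2/3}\ge1-6\eps^{2/3}.
  \]

  For the converse, take the instance of Theorem \ref{thm:lower} with
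  its quotas read as capacities. Give product $j$ the demand rate
  $\lambda_j\exp(2-x/\mu_j)$. Then
  \[
    \Pi_j(\theta\lambda_j)=\mu_j\lambda_j\bigl[2+(\theta-1)-\psi(\theta)\bigr].
  \]
  The fluid plan with $\theta=1$ earns $2\sum_j\mu_j\lambda_j$. A
  policy with $F_i\le C_i$ almost surely earns
  $2\sum_j\mu_j\lambda_j-\mathcal D$, with $\mathcal D$ as in
  \eqref{eq:D}. The derivation of \eqref{eq:Dbound} did not use the
  sign of $F_i-C_i$, so that bound applies and completes the proof.
\end{proof}

\end{document}
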